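# Root equivalence of argument graphs: how much the reasons leave undetermined

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how far the root reasons of individual arguments fix the extensions of an argument graph. Liao and van der Torre state that root equivalent graphs have the same complete extensions. We show that, with root reasons compared as sets as in their definition, this fails on the largest possible scale. The maximum number of different sets of extensions in one root equivalence class on $n$ arguments is $2^{(c+o(1))n^2}$, where $c=1$ under complete, $c=1/2$ under stable, and $c=1/4$ under preferred semantics. Then, we compare the reasons of $k\ge2$ arguments jointly. This always determines the preferred extensions. It determines the complete extensions of all graphs on $n$ arguments iff $n\le 2k+1$, and their stable extensions iff $n\le 2k+2$.

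## 1 Introduction

An extension of an argument graph [1] says which arguments can be accepted together. The defense semantics of Liao and van der Torre [2] also says why. Following the defenders of an accepted argument backwards, one meets initial arguments and arguments that directly or indirectly defend themselves. These form its *root reason*. Two graphs on the same arguments are *root equivalent* if each argument has the same set of root reasons in both. Theorem 5 of [2] states that, under complete semantics, such graphs have the same extensions. Two small examples show what the reasons can miss.

$$\mathcal F_1:\quad a\leftrightarrow b\qquad c\leftrightarrow d\qquad\qquad\qquad \mathcal F_2:\quad a\leftrightarrow c\qquad b\leftrightarrow d$$

First, in $\mathcal F_1$ and $\mathcal F_2$ every argument $x$ belongs to three of the nine complete extensions, each time with root reason $\{x\}$. So the graphs are root equivalent, even if reasons are counted with multiplicity. Yet $\{a,c\}$ is an extension of $\mathcal F_1$ only. The reasons do not tell us which arguments are compatible.

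$$\mathcal F_3:\quad a\leftrightarrow b\to e\leftrightarrow c,\quad c\to c\qquad\qquad \mathcal F_4:\quad \mathcal F_3\text{ together with }a\to c$$

Second, in both $\mathcal F_3$ and $\mathcal F_4$ the reasons for accepting $a$, $b$ and $e$ are $\{a\}$, $\{b\}$ and $\{a,e\}$. Yet $\{a\}$ is a complete extension of $\mathcal F_3$ only. The reasons do not tell us whether accepting $e$ is optional once $a$ is accepted.

These examples do not fit the proof in [2], because that proof lists the reasons of all arguments under one common numbering of the extensions. With this stronger hypothesis the conclusion holds. Two questions arise. How much information about the extensions is missing from the reasons of single arguments? And for how many arguments must the reasons be matched at once in order to recover it?

We call two graphs *$k$-root equivalent* if any $k$ arguments have the same joint root reasons in both. The definition in [2] is the case $k=1$, and the proof there uses $k=n$, the number of arguments. Let $N^k_\sigma(n)$ be the maximum number of different sets of $\sigma$-extensions in one equivalence class. We prove the following, with logarithms to base 2.

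| $\sigma$ | $\log N^1_\sigma(n)$ | $\log N^k_\sigma(n)$ for $2\le k=o(n)$ | for $k\ge2$, $N^k_\sigma(n)=1$ |
|---|---|---|---|
| grounded | $0$ | $0$ | always |
| preferred | $n^2/4+O(n^{7/4}\log n)$ | $0$ | always |
| stable | $(1/2-o(1))n^2$ | $(1/2-o(1))n^2$ | iff $n\le2k+2$ |
| complete | $n^2-O(n\log n)$ | $(1-o(1))n^2$ | iff $n\le 2k+1$ |

An argument graph is described by $n^2$ bits. So, in the worst case, root reasons leave a quarter, a half, or almost all of this amount undetermined, depending on the semantics. We know of no earlier bounds on these quantities.

Section 2 recalls the notions we need. Section 3 introduces $k$-root equivalence and shows what root equivalence does preserve. Section 4 proves the three quadratic estimates, and Section 5 the exact thresholds. Section 6 concludes. Two combinatorial lemmas are proved in the Appendix.

## 2 Argumentation semantics and root reasons

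An argument graph (AF) is a pair $\mathcal F=(\mathcal A,\to)$ of a finite nonempty set of arguments and an attack relation on it. A set attacks an argument if one of its members does, and *defends* an argument if it attacks all its attackers. An unattacked argument is *initial*.

A set is *conflict-free* if there is no attack within it, and *admissible* if in addition it defends its members. A *complete* extension is an admissible set containing every argument it defends. The least one is *grounded*, and the maximal ones are *preferred*. A *stable* extension is a conflict-free set attacking every other argument. We write $\sigma(\mathcal F)$ for the set of extensions under $\sigma\in\{\mathrm{co},\mathrm{gr},\mathrm{pr},\mathrm{st}\}$.

We use three facts from [1]. Stable extensions are complete. The preferred extensions are the maximal admissible sets. If an admissible set $E$ defends $\beta$, then $E\cup\{\beta\}$ is admissible.

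Let $E\in\mathrm{co}(\mathcal F)$ and $\alpha,\beta\in E$. We call $\beta$ a *defender* of $\alpha$ in $E$, written $\beta\Rightarrow\alpha$, if $\beta\to\gamma\to\alpha$ for some $\gamma$. Let $\Rightarrow^+$ be the transitive closure of this relation on $E$.

**Definition 1 (Root reasons [2]).** If $\alpha$ is initial, then $R_{\mathcal F}(\alpha,E)=\{\text{ø}\}$, where ø is a special symbol. If $\alpha\notin E$, then $R_{\mathcal F}(\alpha,E)=\emptyset$. Otherwise,
$$R_{\mathcal F}(\alpha,E)=\{\beta\in E\mid \beta\Rightarrow^+\alpha,\text{ and }\beta\text{ is initial or }\beta\Rightarrow^+\beta\}.$$
Two AFs $\mathcal F,\mathcal H$ on $\mathcal A$ are *root equivalent* under $\sigma$ iff for all $\alpha\in\mathcal A$,
$$\{R_{\mathcal F}(\alpha,E)\mid E\in\sigma(\mathcal F)\}=\{R_{\mathcal H}(\alpha,E)\mid E\in\sigma(\mathcal H)\}.$$

Definitions 10 and 11 of [2] are phrased with extensions of the defense graph. By Corollary 3 of [2], these are exactly the sets of defenses inside the extensions $E\in\sigma(\mathcal F)$, which gives the form above.

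For $\alpha\in E$, let $P_{\mathcal F}(\alpha,E)=\{\alpha\}\cup\{\beta\in E\mid\beta\Rightarrow^+\alpha\}$. Sets of this kind also underlie the explanations of Fan and Toni [3]. The main point of the following lemma is that a root reason forces the argument it explains.

**Lemma 1.** *Let $E,E'\in\mathrm{co}(\mathcal F)$.*

*(a) $\alpha\in E$ iff $R_{\mathcal F}(\alpha,E)\ne\emptyset$.*

*(b) If $\alpha\in E$, then $P_{\mathcal F}(\alpha,E)$ defends each of its members $\beta$, and $R_{\mathcal F}(\beta,E)\subseteq R_{\mathcal F}(\alpha,E)\cup\{\text{ø}\}$.*

*(c) If $\alpha\in E$ and $R_{\mathcal F}(\alpha,E)\subseteq E'\cup\{\text{ø}\}$, then $\alpha\in E'$.*

*Proof.* Each member of $E$ is defended by the set of its defenders in $E$. In particular, a non-initial member has a defender. Walking backwards from $\alpha\in E$, we therefore reach an initial argument or a cycle of $\Rightarrow$. This gives (a). Part (b) follows from the first sentence and the transitivity of $\Rightarrow^+$.

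For (c), suppose that $Q=P_{\mathcal F}(\alpha,E)\setminus E'$ is nonempty. No member of $Q$ is defended by $E'$, so each has a defender in $Q$. Hence $Q$ contains a cycle of $\Rightarrow$. The members of this cycle belong to $R_{\mathcal F}(\alpha,E)$ and thus to $E'$, which is impossible. ∎

## 3 Joint reasons and admissibility

We now define the hierarchy between the definition of root equivalence and the hypothesis used in the proof in [2].

**Definition 2 ($k$-root equivalence of AFs).** Let $\mathcal F,\mathcal H$ be AFs on $\mathcal A$, and let $k\ge1$. Extensions $E$ of $\mathcal F$ and $E'$ of $\mathcal H$ *agree on* $S\subseteq\mathcal A$ if $R_{\mathcal F}(\alpha,E)=R_{\mathcal H}(\alpha,E')$ for all $\alpha\in S$. The AFs are *$k$-root equivalent* under $\sigma$ iff, whenever $|S|\le k$, each $\sigma$-extension of either AF agrees on $S$ with some $\sigma$-extension of the other.

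$N^k_\sigma(n)$ is the maximum size of a family of pairwise $k$-root equivalent AFs on $n$ arguments whose sets of $\sigma$-extensions are pairwise different.

By Lemma 1(a), extensions that agree on $S$ contain the same members of $S$. Since the grounded extension is unique, $N^k_{\mathrm{gr}}(n)=1$. Also, $N^k_\sigma(n)$ is nondecreasing in $n$, because we can add an isolated argument to all members of a family.

Our nontrivial upper bounds rest on the next lemma. It says that an extension of one AF still defends itself in every root equivalent AF.

**Lemma 2.** *Let $\mathcal F,\mathcal H$ be root equivalent under $\sigma$, and let $E\in\sigma(\mathcal F)$.*

*(a) If $\alpha\in E$ and $E'\in\sigma(\mathcal H)$ agrees with $E$ on $\{\alpha\}$, then $P_{\mathcal F}(\alpha,E)\subseteq E'$ and $P_{\mathcal H}(\alpha,E')\subseteq E$.*

*(b) No member of $E$ attacks itself in $\mathcal H$. If $E$ is conflict-free in $\mathcal H$, then it is admissible in $\mathcal H$.*

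*(c) If $\beta$ is a defender of $\alpha$ in $E$ with respect to $\mathcal F$, then $\{\alpha,\beta\}$ is conflict-free in $\mathcal H$.*

*Proof.* Let $\beta\in P_{\mathcal F}(\alpha,E)$. By Lemma 1(a,b), the set $Q=R_{\mathcal F}(\beta,E)$ is nonempty and contained in $E'\cup\{\text{ø}\}$. By root equivalence, $Q=R_{\mathcal H}(\beta,E'')$ for some $E''\in\sigma(\mathcal H)$. Lemma 1(a,c), applied in $\mathcal H$, gives $\beta\in E'$. The second inclusion in (a) is symmetric.

Each $\alpha\in E$ has an extension $E'$ as in (a). It contains $\alpha$ and all defenders of $\alpha$ in $E$, which proves (c) and the first part of (b). Moreover, $E$ contains $P_{\mathcal H}(\alpha,E')$, which defends $\alpha$ in $\mathcal H$. This proves the rest of (b). ∎

It follows that a common numbering of the extensions adds to root equivalence precisely the equality of the sets of extensions.

**Proposition 1.** *Two AFs on the same $n$ arguments are $n$-root equivalent under $\sigma$ iff they are root equivalent under $\sigma$ and have the same $\sigma$-extensions.*

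*Proof.* The forward direction follows from Lemma 1(a). Conversely, let $\alpha\in E\in\sigma(\mathcal F)=\sigma(\mathcal H)$, and take $E'$ as in Lemma 2(a). The paths and cycles of defenders that determine $R_{\mathcal H}(\alpha,E')$ lie in $P_{\mathcal H}(\alpha,E')\subseteq E$. Hence $R_{\mathcal F}(\alpha,E)=R_{\mathcal H}(\alpha,E')\subseteq R_{\mathcal H}(\alpha,E)$. Symmetry gives equality. For $\alpha\notin E$ both reasons are empty. ∎

## 4 Counting root equivalent argument graphs

In the constructions below, a *switch* is a member of a pair of mutually attacking arguments that receive no other attacks. An accepted switch $s$ has itself as its only defender, so its root reason is $\{s\}$.

The first result concerns **complete semantics**. An arbitrary irreflexive attack relation on almost all arguments can be hidden from the reasons, while the extensions still reveal each of its attacks.

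**Theorem 1.** *If $m=n-2k-36\lceil\log n\rceil-4\ge3$, then $m(m-1)\le\log N^k_{\mathrm{co}}(n)\le n^2$.*

*Proof.* The upper bound counts all AFs. For the lower bound, let $\ell=\lceil\log m\rceil$ and take $V\subseteq\{0,1\}^\ell$ with $|V|=m$. Put $t=16\ell+k+1$. Choose $K_1,\dots,K_t\subseteq V$ so that the last $k+1$ sets equal $V$ and

$$\text{for all distinct }u,v,x\in V,\text{ some }K_j\text{ contains }x\text{ but neither }u\text{ nor }v.\tag{1}$$

This is the condition for a superimposed code [4]. If the first $16\ell$ sets are uniformly random, it fails with probability at most $m^3(7/8)^{16\ell}<1$. So such sets exist.

For each irreflexive relation $G$ on $V$, we define an AF $\mathcal F_G$. Its arguments are the members of $V$, switches $a_{i,0}\leftrightarrow a_{i,1}$ and $p_j\leftrightarrow\bar p_j$, and further arguments $c_{i,b}$, $d$ and $y$. Here $i\le\ell$, $j\le t$ and $b\in\{0,1\}$. The remaining attacks are:

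- the attacks of $G$, and $p_j\to v$ for $v\in K_j$;
- $a_{i,b}\to c_{i,b}$, and $c_{i,b}\to v$ for each $v\in V$ with $v_i=b$;
- $v\to d$ for all $v\in V$, $d\to d$, and $d\to c_{i,b}$ for all $i,b$;
- $x\to y$ for every argument $x$ including $y$, and $y\to v$ for all $v\in V$.

There are $m+36\ell+2k+4\le n$ arguments. A *setting* is a conflict-free set of switches. It *opens* $v$ if it contains all $a_{i,v_i}$, and all $\bar p_j$ with $v\in K_j$. A setting opens at most one $v$. Let $C_v=\{c_{i,1-v_i}\mid i\le\ell\}$.

*Extensions meeting $V$.* We claim that these are exactly the sets $Z\cup\{v\}\cup C_v$ in which $Z$ is a setting that opens $v$.

Let $E$ be complete and $v\in E\cap V$. Then $d,y\notin E$. Since $E$ attacks each $c_{i,v_i}$ and each $p_j$ with $v\in K_j$, its switches open $v$. So $E\cap V=\{v\}$. Further, $v$ and $a_{i,v_i}$ together defend $c_{i,1-v_i}$, while $c_{i,v_i}$ attacks $v$. Thus $E$ has the stated form.

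Conversely, a set of this form is conflict-free. It attacks every non-switch outside it, since $C_v$ attacks all of $V\setminus\{v\}$. It also attacks every switch that attacks it. So it is admissible. It defends no switch outside $Z$, because only $s$ attacks the partner of a switch $s$. Hence it is complete.

In such an extension $E$, every member is a defender of $v$ through $y$. The defenders of $c_{i,1-v_i}$ are $v$ and $a_{i,v_i}$. So $v$ and all members of $C_v$ have root reason $E$. Neither these extensions nor their reasons depend on $G$.

*Other extensions.* A complete extension disjoint from $V$ does not attack $d$. So it contains no $c_{i,b}$, and it is a setting. Every setting is admissible, and defends no further switch, no $c_{i,b}$ and no self-attacking argument. Hence a setting is complete iff it defends no member of $V$. To defend $v$, it must open $v$.

*Equivalence.* Let $E\in\mathrm{co}(\mathcal F_G)$ be a setting and $|S|\le k$. One of the last $k+1$ pairs $\{p_j,\bar p_j\}$ is disjoint from $S$. Remove its members from $E$. The resulting setting opens nothing, so it is complete in every $\mathcal F_{G'}$, and it agrees with $E$ on $S$. Thus all $\mathcal F_G$ are $k$-root equivalent.

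*Distinctness.* For $u\ne v$, let $Z_{uv}$ consist of all $a_{i,v_i}$, the $p_j$ with $u,v\notin K_j$, and the $\bar p_j$ for all other $j$. This setting opens $v$ and attacks $y$. By (1), the members of $V$ it attacks are exactly those outside $\{u,v\}$. So $Z_{uv}\in\mathrm{co}(\mathcal F_G)$ iff $(u,v)\in G$. The $2^{m(m-1)}$ relations $G$ therefore give different sets of extensions. ∎

The second result concerns **stable semantics**. Here arguments cannot be left undecided. Removing an attack tends to make its target accepted, and the reason for this acceptance may reveal the change. We therefore test many attacks at once, in such a way that a failed test leaves a graph with no stable extension.

A *tournament* is an AF with no self-attacks and exactly one attack between any two arguments. We call a subset of it *blocked* if it is nonempty and each of its members has an attacker in the subset. A blocked set induces an AF without stable extensions, since such an extension would be a single argument attacking all the others.

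**Lemma 3.** *For each $0<\varepsilon<1$ there are arbitrarily large tournaments $W$ with a family $\mathcal X$ of at least $2^{(1-\varepsilon)|W|}$ blocked subsets, such that $X\setminus X'$ is blocked for all distinct $X,X'\in\mathcal X$.*

The proof, given in the Appendix, uses strong powers of a directed cycle, as Gadouleau and Riis did for guessing numbers [5], together with weighted checksums in the style of [6].

**Theorem 2.** *For all $n$ and $k$, $\log N^k_{\mathrm{st}}(n)\le\binom n2$. If $1\le k=o(n)$, then $\log N^k_{\mathrm{st}}(n)=(1/2-o(1))n^2$.*

*Proof.* Call two distinct arguments *adjacent* if one attacks the other. Suppose that $\mathcal F$ and $\mathcal H$ are root equivalent and have the same adjacent pairs, and let $E\in\mathrm{st}(\mathcal F)$. By Lemma 2(b), $E$ is admissible in $\mathcal H$. Each $\gamma\notin E$ is adjacent to a member of $E$. If $\gamma$ attacks that member in $\mathcal H$, then $E$ attacks $\gamma$ by admissibility. Otherwise that member attacks $\gamma$. So $E\in\mathrm{st}(\mathcal H)$. Within a class, the adjacent pairs thus determine the stable extensions, which gives the upper bound.

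For the lower bound, fix $\varepsilon$, $W$ and $\mathcal X$ as in Lemma 3. Let $w=|W|$ and $r,q\ge2$. For $i\le r$, the *layer* $L_i$ consists of the arguments $(i,b,x)$ with $b\le q$ and $x\in W$. For fixed $i$ and $b$ they form a *block*, which carries a copy of the tournament.

Layer $i$ has the following groups of *controls*. Distinct members of a group attack each other.

- One group consists of $e_{i,b}$ for $b\le q$. The argument $e_{i,b}$ attacks all of $L_i$ outside block $b$.
- One group consists of $f_{i,x}$ for $x\in W$ and $g_{i,X}$ for $X\in\mathcal X$. They attack the members of $L_i$ whose last coordinate is different from $x$, respectively outside $X$.
- There are $k+1$ groups $\{p,\bar p\}$, called *veto pairs*. In each, $p$ attacks all of $L_i$.

For each $i$, we add an argument $y_i$ that attacks all of $L_i$ and is attacked by all controls of layers $1,\dots,i$. For $i<j$, we add a self-attacking argument $z_{ij}$ that is attacked by all $g_{i,X}$ and all $g_{j,X}$.

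Finally, for all $i<j$, $v\in L_i$ and $b\le q$, choose $\varphi(v,j,b)\in\mathcal X$. Let $v$ attack $(j,b,x)$ iff $x\in\varphi(v,j,b)$. Call the result $\mathcal F_\varphi$.

A *setting* $Z$ now contains exactly one control from each group, and contains an $f_{i,x}$ for at most one $i$. Under $Z$, each layer $i$ is in one of three states:

- it is *idle* if $Z$ contains the member $p$ of one of its veto pairs;
- otherwise, it *points to* $(i,b,x)$ if $e_{i,b},f_{i,x}\in Z$;
- otherwise, it *tests* $(b,X)$, where $e_{i,b},g_{i,X}\in Z$.

The part of $L_i$ not attacked by $Z$ is, respectively, empty, the argument pointed to, or the copy of $X$ in block $b$.

*Extensions.* We claim that the stable extensions of $\mathcal F_\varphi$ are:

1. the settings under which all layers are idle;
2. the sets $Z\cup\{v\}$ where, under the setting $Z$, some layer points to $v$, all earlier layers are idle, and each later layer $j$ is idle or tests $(b,\varphi(v,j,b))$ for some $b$.

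Each listed set is conflict-free and attacks every other argument. Conversely, let $E$ be stable. The groups receive no outside attacks, and each $z_{ij}$ must be attacked. So the controls in $E$ form a setting $Z$, and $E\setminus Z$ lies in the layers.

Consider the testing layers in increasing order. Suppose that layer $j$ tests $(b,X)$ and that $E$ meets no earlier testing layer. At most one layer points, so $E$ contains at most one argument $v$ of the earlier layers. Put $X'=\varphi(v,j,b)$ if $v$ exists, and $X'=\emptyset$ otherwise. Then $E\cap L_j$ is a stable extension of the copy of $X\setminus X'$ in block $b$. So $X\setminus X'$ is not blocked. By Lemma 3, $v$ exists and $X=X'$, whence $E\cap L_j=\emptyset$.

By induction, this holds for every testing layer. If some layer points to $v$, then $E$ contains no attacker of $v$, so $v\in E$. The claim follows.

*Equivalence.* An accepted control has itself as its only defender. In an extension of the second kind with $v\in L_i$, all accepted controls of layers $1,\dots,i$ are defenders of $v$ through $y_i$. Neither $v$ nor any later control attacks an attacker of $v$. So the root reason of $v$ is the set of accepted controls of layers $1,\dots,i$.

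Given such an extension and $|S|\le k$, choose in each testing layer a veto pair disjoint from $S$, and replace $\bar p$ by $p$. The result has no testing layer, so it is stable in every $\mathcal F_{\varphi'}$. Only controls of layers after $i$ have changed, so it agrees with the given extension on $S$. Extensions of the first kind do not depend on $\varphi$. Thus all $\mathcal F_\varphi$ are $k$-root equivalent.

*Distinctness and count.* The value $\varphi(v,j,b)$ is the unique $X$ such that layer $j$ tests $(b,X)$ in some stable extension containing $v$. So different $\varphi$ give different sets of extensions. The logarithm of their number is $\binom r2q^2w\log|\mathcal X|$, and the number of arguments is
$$r\bigl(q(w+1)+w+|\mathcal X|+2k+3\bigr)+\tbinom r2 .$$
For fixed $r$ and $W$, and $k=o(n)$, we can take $q=(1-o(1))\,n/(r(w+1))$. Hence
$$\liminf_{n\to\infty}\frac{\log N^k_{\mathrm{st}}(n)}{n^2}\ \ge\ (1-\varepsilon)\,\frac{r-1}{2r}\Bigl(\frac w{w+1}\Bigr)^2 .$$
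The right side can be made arbitrarily close to $1/2$. ∎

The third result concerns **preferred semantics**. Because of Lemma 2(c), we now need not distinguish adjacent arguments from arguments joined by a path of two attacks.

**Definition 3 (Outline of an AF).** An *outline* of $\mathcal F$ is a set of unordered pairs of distinct arguments that contains all adjacent pairs, and contains only pairs joined, in some direction, by a directed path of one or two attacks.

This freedom saves half of the bits. The underlying reason is that every orientation of a triangle contains a directed path of length two.

**Lemma 4.** *On a fixed set of $n$ arguments, there is a family of at most $2^{n^2/4+O(n^{7/4}\log n)}$ sets of pairs that includes an outline of every AF.*

The proof, in the Appendix, adapts the container method of Kleitman and Winston [7]. The constant $1/4$ is the one known from counting triangle-free graphs [8] and from encoding reachability [9].

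**Theorem 3.** $n^2/4-O(n\log n)\le\log N^1_{\mathrm{pr}}(n)\le n^2/4+O(n^{7/4}\log n)$.

*Proof.* Let $\mathcal F,\mathcal H$ be root equivalent with a common outline, and let $E\in\mathrm{pr}(\mathcal F)$. Suppose that $\alpha,\beta\in E$ are adjacent in $\mathcal H$. Then $\{\alpha,\beta\}$ is in the outline. As $E$ is conflict-free in $\mathcal F$, one of the two is a defender of the other in $\mathcal F$. This contradicts Lemma 2(c). By Lemma 2(b), $E$ is therefore admissible in $\mathcal H$.

So $E\subseteq E'$ for some $E'\in\mathrm{pr}(\mathcal H)$. By symmetry $E'$ is admissible in $\mathcal F$, and hence $E=E'$. Thus $\mathrm{pr}(\mathcal F)=\mathrm{pr}(\mathcal H)$, and Lemma 4 gives the upper bound.

For the lower bound, let $n$ be large, $m=\lfloor n/2\rfloor-4\lceil\log n\rceil$ and $\ell=\lceil\log m\rceil$. Take disjoint copies $V^1,V^2$ of an $m$-element subset of $\{0,1\}^\ell$. For $h\in\{1,2\}$ and $i\le\ell$, add switches $a^h_{i,0}\leftrightarrow a^h_{i,1}$ and self-attacking arguments $c^h_{i,0},c^h_{i,1}$. Let $a^h_{i,b}$ attack $c^h_{i,b}$, and let $c^h_{i,b}$ attack every $v\in V^h$ with $v_i=b$. Choose a bipartite graph $B$ between $V^1$ and $V^2$ that contains a fixed perfect matching, and turn its edges into mutual attacks. There are $2m+8\ell\le n$ arguments.

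For $v\in V^h$ let $Z_v=\{a^h_{i,v_i}\mid i\le\ell\}$. A set is admissible iff it is conflict-free and contains $Z_v$ for each of its members $v\in V^1\cup V^2$. In particular, it contains at most one member of each $V^h$. So the defenders of an accepted $v$ are the members of $Z_v$ and, through its neighbor in the matching, $v$ itself. Its root reason is $Z_v\cup\{v\}$.

Every switch and every $v$ belongs to some preferred extension. Each is also missing from some preferred extension, as we see by accepting an opposite switch. The $c^h_{i,b}$ are never accepted. Hence the sets of root reasons do not depend on $B$. However, $u\in V^1$ and $v\in V^2$ share a preferred extension iff they are not joined in $B$. This gives $2^{m^2-m}$ different sets of extensions. ∎

One might hope to avoid these lower bounds by recording more about each argument. Let the *full reason* of $\alpha$ in $E$ be the digraph $\Rightarrow$ on $P_{\mathcal F}(\alpha,E)$, taken to be empty if $\alpha\notin E$. It determines both the root reason and the direct reason of [2].

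**Corollary 1.** *For $k=1$, the three quadratic estimates in the table of Section 1 remain valid if equivalence requires every argument to have the same multiset of full reasons.*

*Proof.* The new equivalence is finer, so the upper bounds persist. In each construction, the full reason of an argument is determined by that argument and its root reason, independently of $G$, $\varphi$ or $B$. It remains to make the multiplicities equal.

An argument with several nonempty root reasons is a non-switch in Theorem 1 or a layer member in Theorem 2. In the first case, each such reason occurs once. In the second case, its multiplicity is the number of ways to set the later layers, which does not depend on $\varphi$. So all multiplicities are determined by $n+1$ numbers: the number of extensions and, for each argument, the number of extensions containing it.

For $k=1$, and fixed $r$ and $W$, each constructed AF has $n^{O(1)}$ extensions. Passing to a largest subfamily on which the $n+1$ numbers are constant loses a factor of only $2^{O(n\log n)}$. ∎

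## 5 Recovering extensions from joint reasons

We now turn to the second question of Section 1. Under preferred semantics, matching the reasons of two arguments at a time removes all ambiguity. Under complete and stable semantics, about half of the arguments are needed.

**Theorem 4.** *Let $k\ge2$. Then*

*(a) $N^k_{\mathrm{pr}}(n)=1$ for all $n$;*

*(b) $N^k_{\mathrm{co}}(n)=1$ iff $n\le2k+1$;*

*(c) $N^k_{\mathrm{st}}(n)=1$ iff $n\le2k+2$.*

*Proof.* Let $\mathcal F,\mathcal H$ be $k$-root equivalent under $\sigma$. Any two members of a $\sigma$-extension of one AF share a $\sigma$-extension of the other. By Lemma 2(b),

$$\text{every }\sigma\text{-extension of either AF is admissible in the other.}\tag{2}$$

Part (a) follows by maximality, as in Theorem 3.

(b) Suppose that $n\le2k+1$ and $E\in\mathrm{co}(\mathcal F)\setminus\mathrm{co}(\mathcal H)$. By (2), $E$ is admissible in $\mathcal H$ and defends there some $\beta\notin E$. Call $M\subseteq E$ *forcing* if every complete extension of $\mathcal H$ containing $M$ contains $\beta$. For such $M$, no extension of $\mathcal H$ agrees with $E$ on $M\cup\{\beta\}$. So forcing sets have at least $k$ members.

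Take a minimal $M\subseteq E$ that defends $\beta$ in $\mathcal H$. It is forcing. In $\mathcal H$, each $s\in M$ attacks an attacker $\gamma_s$ of $\beta$ that no other member of $M$ attacks. The $\gamma_s$ are distinct and lie outside the admissible set $E^*=E\cup\{\beta\}$. Since $n\le2k+1$, we obtain $|M|=k$, $E=M$ and $\mathcal A=E^*\cup\{\gamma_s\mid s\in E\}$. So $E^*$ is the only complete extension of $\mathcal H$ containing $E$, and it must agree with $E$ on $E$. Therefore $\beta\notin R_{\mathcal H}(s,E^*)$ for all $s\in E$.

On the other hand, $\beta\in R_{\mathcal H}(\beta,E^*)$. Otherwise this set would be a nonempty root reason of $\beta$ in $\mathcal F$ contained in $E\cup\{\text{ø}\}$, and Lemma 1(c) would give $\beta\in E$. So $\beta$ lies on a cycle of defenders in $\mathcal H$, and in particular it attacks some $\gamma_s$. This $\gamma_s$ does not attack $s$, since otherwise $\beta\in R_{\mathcal H}(s,E^*)$. All attackers of $s$ are thus among the other $\gamma_{s'}$, and $E\setminus\{s\}$ defends $s$. Then $E\setminus\{s\}$ is a forcing set with $k-1$ members, a contradiction.

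For $n=2k+2$, we generalize $\mathcal F_3$ and $\mathcal F_4$. Let $\mathcal F$ have the attacks $a_i\leftrightarrow b_i$ and $b_i\to\beta$ for $i\le k$, together with $\beta\leftrightarrow c$ and $c\to c$. Let $\mathcal H$ also have $a_1\to c$. Put $E=\{a_1,\dots,a_k\}$. The complete extensions of $\mathcal F$ are the conflict-free sets of switches and $E\cup\{\beta\}$. Those of $\mathcal H$ are the same except for $E$, with the same root reasons.

Let $|S|\le k$. If $\beta\notin S$, then $E\cup\{\beta\}$ agrees with $E$ on $S$. If $\beta\in S$, then some $a_i\notin S$, and $E\setminus\{a_i\}$ agrees with $E$ on $S$. So $N^k_{\mathrm{co}}(n)>1$ for all $n\ge2k+2$.

(c) Suppose that $n\le2k+2$ and $E\in\mathrm{st}(\mathcal F)\setminus\mathrm{st}(\mathcal H)$. Put $\Gamma=\mathcal A\setminus E$. Every stable extension of $\mathcal H$ meets $\Gamma$, since a stable subset of the conflict-free set $E$ would equal $E$. By (2) it is also conflict-free in $\mathcal F$, so it cannot contain $E$. Thus no stable extension of $\mathcal H$ agrees with $E$ on $\Gamma$, and none agrees with it on $E$. It follows that $|E|=|\Gamma|=k+1$.

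If some $s\in E$ attacked two members $\gamma,\gamma'$ of $\Gamma$ in $\mathcal F$, then an extension of $\mathcal H$ agreeing with $E$ on $(\Gamma\setminus\{\gamma,\gamma'\})\cup\{s\}$ would miss $\Gamma$. So the attacks of $\mathcal F$ from $E$ to $\Gamma$ form a bijection $s\mapsto\gamma_s$.

For $s\in E$, take a stable extension of $\mathcal H$ agreeing with $E$ on $E\setminus\{s\}$. It contains neither $s$ nor any $\gamma_{s'}$ with $s'\ne s$, so it equals $(E\setminus\{s\})\cup\{\gamma_s\}$. It attacks $s$, and hence $\gamma_s\to s$ in $\mathcal H$. By (2), $E$ attacks $\gamma_s$ in $\mathcal H$. This holds for all $s$, so $E\in\mathrm{st}(\mathcal H)$, a contradiction.

For $n=2k+3$, take switches $a_i\leftrightarrow b_i$ for $i\le k+1$ and a self-attacking argument $z$. In $\mathcal F$ all switches attack $z$, and in $\mathcal H$ only the $b_i$ do. The stable extensions of $\mathcal F$ are all choices of one switch from each pair. Those of $\mathcal H$ are the same except for $\{a_1,\dots,a_{k+1}\}$. Any $S$ with $|S|\le k$ misses some pair, and replacing $a_i$ by $b_i$ in that pair preserves agreement on $S$. So $N^k_{\mathrm{st}}(n)>1$ for all $n\ge2k+3$. ∎

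## 6 Conclusions

In this paper, we have measured the gap between the reasons for accepting single arguments and the extensions of an argument graph. In the worst case it is asymptotic to $n^2$, $n^2/2$ and $n^2/4$ bits under complete, stable and preferred semantics. We have also found how many arguments must be compared jointly for the conclusion of Theorem 5 of [2] to hold.

Liao and van der Torre asked how root equivalence relates to defense equivalence and to strong equivalence [10]. Both of the latter imply equal extensions (for defense equivalence, see Theorem 3 of [2]). So our lower bounds also apply to the number of defense equivalence classes, and of strong equivalence classes, that meet one root equivalence class.

Later versions of defense semantics use triples that also name the attacker [11,12], and root reasons have been compared with counterfactual explanations [13]. Our results concern the defenses of [2], which are pairs. It would be interesting to determine the corresponding constants when reasons also mention rejected arguments. The lower-order terms in Theorems 1–3 remain open as well.

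## References

1. Dung, P.M.: On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and n-person games. Artif. Intell. 77 (1995)
2. Liao, B., van der Torre, L.: Defense semantics of argumentation: encoding reasons for accepting arguments. arXiv:1705.00303 (2017)
3. Fan, X., Toni, F.: On computing explanations in argumentation. AAAI (2015)
4. Kautz, W.H., Singleton, R.C.: Nonrandom binary superimposed codes. IEEE Trans. Inf. Theory 10 (1964)
5. Gadouleau, M., Riis, S.: Graph-theoretical constructions for graph entropy and network coding based communications. arXiv:1010.2619 (2010)
6. Graham, R.L., Sloane, N.J.A.: Lower bounds for constant weight codes. IEEE Trans. Inf. Theory 26 (1980)
7. Kleitman, D.J., Winston, K.J.: On the number of graphs without 4-cycles. Discrete Math. 41 (1982)
8. Erdős, P., Kleitman, D.J., Rothschild, B.L.: Asymptotic enumeration of $K_n$-free graphs. Colloquio Internazionale sulle Teorie Combinatorie (1976)
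9. Bonamy, M., Esperet, L., Groenland, C., Scott, A.: Optimal labelling schemes for adjacency, comparability, and reachability. arXiv:2012.01764 (2020)
10. Oikarinen, E., Woltran, S.: Characterizing strong equivalence for argumentation frameworks. KR (2010)
11. Liao, B., van der Torre, L.: Defense semantics of argumentation: revisit. arXiv preprint (2023)
12. Liao, B., van der Torre, L.: Attack-defense semantics of argumentation. COMMA (2024)
13. Liu, S., Shao, M., Liao, B.: Beyond but-for test: counterfactual explanation in abstract argumentation via actual causality. arXiv:2606.31080 (2026)

## Appendix

**1. Proof of Lemma 3**

Choose $h$ so large that $6h\,3^h\le\varepsilon4^h$. Let $W=\mathbb Z_4^h$, $w=4^h$ and $Q_u=u+\{0,1\}^h$ for $u\in W$. For $u\ne v$, we cannot have both $v\in Q_u$ and $u\in Q_v$. So there is a tournament on $W$ in which, for every $u$, all members of $Q_u\setminus\{u\}$ attack $u$.

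Give the members of $W$ the distinct weights $w+1,\dots,2w$. For $X\subseteq W$, let $s_u(X)$ be the total weight of $X\cap Q_u$. This takes at most $2w\,2^h+1\le2^{6h}$ values. On $\mathbb Z_4$, indicator functions satisfy
$$\mathbf 1_{\{3,0\}}=\mathbf 1_{\{0,1\}}-\mathbf 1_{\{1,2\}}+\mathbf 1_{\{2,3\}}.$$
Applying this in each coordinate shows that all sums $s_u(X)$ are determined by the $3^h$ sums with $u\in\{0,1,2\}^h$. Hence there is a family $\mathcal X$ of at least $2^{w-6h3^h}\ge2^{(1-\varepsilon)w}>1$ sets on which every $s_u$ is constant.

Let $X,X'\in\mathcal X$ be distinct. For every $u$, the sets $(X\setminus X')\cap Q_u$ and $(X'\setminus X)\cap Q_u$ have equal weight. Taking $u$ in the symmetric difference shows that $X\setminus X'\ne\emptyset$.

Suppose that $u\in X\setminus X'$ has no attacker in $X\setminus X'$. Then $(X\setminus X')\cap Q_u=\{u\}$, so the weight of $u$ is a sum of weights of other elements. This is impossible, because the weights are positive and distinct and any two add up to more than $2w$. So $X\setminus X'$ is blocked.

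Finally, delete $\bigcap\mathcal X$ from every member of $\mathcal X$. This changes no difference $X\setminus X'$. Each $X$ is now the union of the blocked sets $X\setminus X'$ with $X'\ne X$, so it is blocked too. ∎

**2. Proof of Lemma 4**

Let $\delta=n^{-1/4}$ and fix an AF. Self-attacks can be ignored. Let $D$ be the set of adjacent pairs, $I(x)$ the set of attackers of $x$, and $O(x)$ the set of arguments attacked by $x$. We construct an outline and count the possible outcomes.

*Step 1.* Let $T(x)$ be the set of pairs $\{u,v\}$ with $u\in I(x)$, $v\in O(x)$ and $u\ne v$. Start with the set $U$ of all pairs. While some $x$ satisfies $|T(x)\cap U|\ge\delta^3n^2$, remove $T(x)$ from $U$. There are at most $\delta^{-3}$ rounds, each described by two subsets of $\mathcal A$. So the final $U$ has $2^{O(n^{7/4})}$ possible values.

The removed pairs, together with $D\cap U$, form an outline. It remains to count the possibilities for $D\cap U$, given $U$. In the next step, neighbors are taken in the undirected graph $U$.

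*Step 2.* Fix $x$. Call $u\in I(x)$ *heavy* if it has more than $\delta^2n$ neighbors in $O(x)$. Since $|T(x)\cap U|<\delta^3n^2$, at most $2\delta n$ arguments are heavy.

Start with $Y=\mathcal A$. While some non-heavy $u\in I(x)$ has more than $\delta n$ neighbors in $Y$, remove all its neighbors from $Y$. There are at most $1/\delta$ rounds, and each removes at most $\delta^2n$ members of $O(x)$. Let $Y_x$ be the final set, and let $X_x$ be the set of arguments with at most $\delta n$ neighbors in $Y_x$. Then
$$|I(x)\setminus X_x|\le2\delta n,\qquad |O(x)\setminus Y_x|\le\delta n,\tag{3}$$
and at most $\delta n^2$ pairs of $U$ join $X_x$ to $Y_x$.

Given $U$, both sets are determined by the list of chosen arguments $u$. So the system of all $(X_x,Y_x)$ has at most $(n+1)^{n/\delta}=2^{O(n^{5/4}\log n)}$ possible values.

*Step 3.* Let $K$ be the graph of those pairs in $U$ that can be ordered as $(u,v)$ with $u\in X_v$ and $v\in Y_u$. It is determined by the data of Steps 1 and 2. If $u\to v$ and $\{u,v\}\in U\setminus K$, then $u\in I(v)\setminus X_v$ or $v\in O(u)\setminus Y_u$. By (3), at most $3\delta n^2$ pairs of $D\cap U$ lie outside $K$.

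Orient each edge of $K$ by an order as above. Every triangle then contains consecutive arcs $(u,x)$ and $(x,v)$, so its third edge joins $X_x$ to $Y_x$. Hence $K$ has at most $\delta n^3$ triangles. Let $e$ be its number of edges. The standard count of triangles by edges, followed by the Cauchy–Schwarz inequality, gives
$$3\delta n^3\ \ge\sum_{\{u,v\}\in K}(\deg_K u+\deg_K v-n)\ \ge\ \frac{4e^2}n-en\ =\ \frac{4e}{n}\Bigl(e-\frac{n^2}4\Bigr).$$
If $e\ge n^2/4$, the right side is at least $n(e-n^2/4)$. So in every case $e\le n^2/4+3\delta n^2$.

Thus $D\cap U$ consists of a subset of $K$ and at most $3\delta n^2$ further pairs. This leaves at most $2^{n^2/4+3\delta n^2}(n^2)^{3\delta n^2}$ possibilities. Multiplying the counts of the three steps gives $2^{n^2/4+O(n^{7/4}\log n)}$. ∎
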